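# HEXAGONAL CLUSTERS IN PLANAR DISCRIMINATIVE EXEMPLAR CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discriminative Exemplar Clustering (DEC) adds a kernel cut to the objective of Affinity Propagation. Each kind of term has an asymptotic theory, but neither theory tells which clusters their sum selects. In this paper, we study the global minimizers of DEC for $n$ samples from a continuous density, bounded away from zero, on a bounded convex planar domain. The bandwidth is of order $n^{-\beta}$ with $0<\beta<1/2$. If the balancing parameter $\lambda$ is $o(\sqrt{\log n}/n)$ and at least some fixed power of $1/n$, almost all points lie in clusters that are asymptotically regular hexagons, of a common size that does not depend on the density. Clusters of this size cease to hold a positive fraction of the data at a sharp threshold of order $\sqrt{\log n}/n$, which we locate within 4%. A constant factor above it, only one cluster remains. No choice of $\lambda$ gives a bounded number of clusters of which two hold a positive fraction of the data. The main tool is a sharp honeycomb inequality for cells of bounded circumradius, which need not be convex or of equal area.

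***Index Terms***— Exemplar-based Clustering, Graph Cuts, Honeycomb Inequality

## 1. INTRODUCTION

Exemplar-based clustering represents each cluster by one of its own points, and Affinity Propagation [2] is its best known instance. Objectives built from distances to representatives respond to the data distribution. [3] proves exact recovery of separated balls by the linear relaxation of $k$-medoids. In the plane, the centers of optimal $k$-means quantizers for a density $f$ have limiting density proportional to $f^{1/2}$ [4].

Discriminative methods evaluate the cluster boundaries instead. [5] and [6] bound the error of an unsupervised plug-in classifier by a kernel cut, and relate this cut to the density-weighted volume of the boundary. [7] establishes the continuum limit of kernel cuts, and [8] shows that balanced cuts converge to partitions determined by the density.

[1] adds the two kinds of term to form Discriminative Exemplar Clustering (DEC). Its exemplar dissimilarity is $e^{-G}$, where $G$ is the similarity used in the cut. We ask what the optimal clusters of this objective look like at the bandwidths for which the cut was derived. We find that in the plane, for a positive density on a convex domain, the density drops out at leading order. The dissimilarity turns into a constraint on the radius of a cluster, and the cut turns into the length of its boundary. For a wide range of balancing parameters the result is a honeycomb, and for large ones it is a single cluster. Our results concern the objective, and not the belief propagation heuristic or the finite-sample experiments of [1].

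The geometric problem that arises is to divide the plane, with the least boundary length, into cells that fit in unit discs. Kershner's covering theorem [9] bounds the number of such cells, but not their boundary length. Hales' honeycomb theorem [10] constrains areas, and here it gives length at least $12^{1/4}/\sqrt\pi\approx1.050$ per unit area. We prove the sharp value $2/\sqrt3\approx1.155$, together with stability. We have not found this inequality in the literature. Related work treats Cheeger clusters [11], low-energy clusters with area constraints [12], and an inradius constraint [13]. Our proof borrows the combination of a cell inequality with Euler's formula from Fejes Tóth [14], and the use of chord polygons and the removal of small cells from [10]. The passage from the sample to the continuum follows [7].

## 2. THE MODEL

Let $\mathbf x_1,\mathbf x_2,\dots$ be independent samples from a distribution $\mu$ with density $f$ on $\mathcal X\subset\mathbb R^2$. We write $|\cdot|$ for area and $\#$ for cardinality.

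### 2.1. Discriminative Exemplar Clustering

Let $K_h(x)=(2\pi h^2)^{-1}e^{-\|x\|^2/2h^2}$ and $\hat f=\frac1n\sum_{l\le n}K_h(\cdot-\mathbf x_l)$. Define

$$G_{lm}=\frac{K_h(\mathbf x_l-\mathbf x_m)}{\hat f(\mathbf x_l)^{1/2}\hat f(\mathbf x_m)^{1/2}},\qquad S_{lm}=e^{-G_{lm}}.$$

Each point $l$ selects an exemplar $e_l\in\{1,\dots,n\}$. The configuration $\mathbf e$ is *consistent* if $e_{e_l}=e_l$ for all $l$, and the points that share an exemplar form a cluster. DEC minimizes, over consistent $\mathbf e$,

$$\Psi=\Psi_0+\lambda\Psi_1,\qquad \Psi_0=\sum_l S_{l,e_l},\qquad \Psi_1=\sum_{l,m}\mathbb 1_{\{e_l\ne e_m\}}G_{lm},\tag{1}$$

where the last sum runs over ordered pairs. This is objective (10) of [1], with its infinite penalty written as a constraint.

### 2.2. Assumptions and Scales

We assume throughout:

**(A)** $\mathcal X$ is bounded, open and convex, and $f$ is continuous and positive on its closure.

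**(B)** $h=\Theta(n^{-\beta})$ for some $0<\beta<1/2$.

Assumption (B) covers the planar bandwidths in Theorem 1 of [1]. The parameter $\lambda\ge0$ may depend on $n$. Put

$$R=2h\sqrt{\log(1/h)},\qquad \tau=\sqrt{\frac2\pi}\,\frac{\lambda nh}{R}=\frac{\lambda n}{\sqrt{2\pi\log(1/h)}},\qquad \sigma=\frac2{\sqrt3}.\tag{2}$$

The dissimilarity switches from $0$ to $1$ at distance $R$, and $\tau$ is the price of boundary length measured in units of $R$. Positive constants $c,C$ may depend on the data in (A) and (B), but not on $n$, $\lambda$ or $\mathbf e$.

### 2.3. The Optimal Clusters

**Theorem 1.** *(Hexagonal Clusters) Suppose $\tau\to0$ and $\lambda\ge n^{-a}$ for some fixed $a$. Then the following holds almost surely. First, $\min\Psi=(\sigma+o(1))n\tau$. Second, every sequence of consistent configurations with $\Psi\le(1+o(1))\min\Psi$ has distinct clusters $\mathcal C_1,\dots,\mathcal C_N$, and disjoint regular hexagons $H_1,\dots,H_N\subset\mathcal X$ of common circumradius $(1+o(1))R$, such that*

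$$\Big|\mathcal X\setminus\bigcup_jH_j\Big|\to0,\qquad \sum_j\#\big(\mathcal C_j\,\triangle\,\{l:\mathbf x_l\in H_j\}\big)=o(n).\tag{3}$$

*The exemplar of $\mathcal C_j$ is within $o(R)$ of the center of $H_j$, uniformly in $j$.*

Thus $N\sim|\mathcal X|/(6\sqrt3\,h^2\log(1/h))$. These $N$ exemplars are asymptotically uniform on $\mathcal X$, however deep the valleys of $f$ are.

**Theorem 2.** *(Sharp Threshold) There are a function $\varphi$ and a constant $\tau_c\in[0.917,0.953]$, independent of $\mathcal X$, $f$ and $\beta$, with the following property. Suppose $\tau\to t\in(0,\infty)$, and let $s_n(b)$ be the fraction of points that a minimizer places in clusters of at most $bnR^2$ points. Then almost surely $\min\Psi/n\to\varphi(t)$, and:*

1. *if $t<\tau_c$, then $\varphi(t)<1$ and $\liminf s_n(b)>0$ for all large $b$;*
2. *if $t>\tau_c$, then $\varphi(t)=1$ and $s_n(b)\to0$ for every $b$.*

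**Theorem 3.** *(Arbitrary Balancing Parameter) Almost surely, for all large $n$ and all $\lambda\ge0$, a minimizer with $k$ clusters has at most $Ck^2R^2n$ points outside its largest cluster. If $\tau\ge C$, then $k=1$.*

In particular, any fixed $\lambda>0$ eventually gives a single cluster. For any sequence of $\lambda$, a minimizer with $o(1/R)$ clusters puts all but $o(n)$ points in one of them.

## 3. THEORETICAL RESULTS

### 3.1. A Honeycomb Inequality for Bounded Circumradius

Let $Q$ be a square of side $M$. A *marked partition* is a countable measurable partition $(E_i)$ of $Q$ together with points $z_i$. Its interface length and uncovered area are

$$P=\tfrac12\sum_i\operatorname{Per}(E_i;Q),\qquad U=\sum_i|E_i\setminus B(z_i,1)|,$$

where $\operatorname{Per}(\cdot\,;Q)$ is the perimeter inside $Q$. Projecting the marks onto the closed square does not increase $U$.

By [15, Theorem 2.1], a finite partition of finite perimeter is an $L^1$ limit of polygonal partitions whose interface lengths converge to its own. Merging the tail of $(E_i)$ into $E_1$ does not increase $P$. Hence a marked partition with $P<\infty$ can be approximated in $L^1$ by finite polygonal ones, with arbitrarily small increase of $P$ and $U$.

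**Theorem 4.** *(Honeycomb Inequality) If $M\ge2$ and $U=0$, then $P+4M\ge\sigma M^2$. Moreover, for each $\epsilon\in(0,1/10)$ there is $\kappa\in(0,1)$, independent of $M$, with the following property. If also $P+4M\le(\sigma+\kappa)M^2$, then there are disjoint regular hexagons $H_j\subset Q$ of circumradius $1-\epsilon$, and indices $i(j)$, with*

$$\sum_j|H_j\cap E_{i(j)}|>(1-5\epsilon)M^2.\tag{4}$$

The honeycomb of circumradius $1$ shows that $\sigma$ is optimal. We begin with an inequality for one cell. Let $\alpha=\sqrt3/4$.

**Lemma 1.** *Take a closed polygon, possibly self-intersecting, with vertices in a closed unit disc, perimeter $L$ and signed area $A$. Call any $\nu$ of its sides regular, and let $L_0$ be the total length of the others. Put*

$$D=\begin{cases}\alpha L+\frac14L_0+\frac\pi{24}(\nu-6)-A,&L\ge2,\\[2pt](\alpha-\frac14)L-A,&L<2.\end{cases}$$

*Then $D\ge0$. If $L<2$, then $A\le8D$. If $L\ge2$, then $A\le\pi+15D$. As $D\to0$ with $L\ge2$, the polygon approaches a regular hexagon inscribed in the disc and traversed once counterclockwise, and $A\to3\sqrt3/2$.*

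*Proof.* The isoperimetric inequality holds for the signed area of any closed curve. For $L<2$ it gives $A\le L/2\pi$. Hence $D\ge L/50$ and $A\le8D$.

Let $L\ge2$. Write the side lengths as $\ell_k=2\sin\theta_k$ with $\theta_k\in[0,\pi/2]$. Put $\Theta=\sum\theta_k\ge1$ and $A^*=\sum\sin\theta_k\cos\theta_k$. The line through side $k$ is within $\cos\theta_k$ of the center of the disc. So the triangle that this side spans with the center has signed area at most $\sin\theta_k\cos\theta_k$, and $A\le A^*$.

Following Steiner, replace each side by an arc of radius $1$ and length $2\theta_k$ that bulges to its right. The new curve has length $2\Theta$ and signed area $A+\Theta-A^*$, which is therefore at most $\Theta^2/\pi$. The two bounds together give

$$A\le A^*-\Theta(1-\Theta/\pi)_+.\tag{5}$$

Let $g(\theta)=\sin\theta\cos\theta+\theta/4-2\alpha\sin\theta$. Then

$$g'(\theta)=2\big(\cos\theta-\tfrac{\sqrt3}2\big)\big(\cos\theta+\tfrac{\sqrt3}4\big),$$

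so $g\le\pi/24$ on $[0,\pi/2]$, with equality only at $\pi/6$.

Also $\sin\theta\cos\theta+\theta/4\le\frac54\sin\theta$, because the difference vanishes at $0$ and has derivative $(\cos\theta-1)(2\cos\theta+\frac34)\le0$. This gives $\ell_k/4-g(\theta_k)\ge(\alpha-\frac38)\ell_k$, where $\alpha>\frac38$.

Finally let $q=(\Theta-\pi)/4+\Theta(1-\Theta/\pi)_+$. For $\Theta\le\pi$ we have $q=(\pi-\Theta)(\Theta/\pi-\frac14)$. Since $\Theta\ge1$, it follows in all cases that $q\ge|\Theta-\pi|/15$.

Expanding the definitions,

$$D=\sum_{\rm regular}\Big(\frac\pi{24}-g(\theta_k)\Big)+\sum_{\rm other}\Big(\frac{\ell_k}4-g(\theta_k)\Big)+q+\Big[A^*-\Theta\Big(1-\frac\Theta\pi\Big)_+-A\Big].$$

Every term is nonnegative. Hence $D\ge0$ and $A\le\Theta\le\pi+15D$.

If $D\to0$, then $L_0\to0$, the regular angles tend uniformly to $\pi/6$, and $\Theta\to\pi$. So eventually $\nu=6$. Also $A^*-A\to0$, so each regular side asymptotically attains its triangle bound. It therefore approaches a positively oriented chord of the circle subtending the angle $\pi/3$. These six sides are joined by paths of total length $L_0\to0$, which proves the last claim. ∎

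**Lemma 2.** *Let $M\ge1$. Let $\Gamma$ be a finite union of segments in the closed square $Q$ that contains $\partial Q$, and suppose each component of $Q\setminus\Gamma$ lies in a unit disc. Then $\operatorname{len}\Gamma\ge\sigma M^2$. For each $\epsilon\in(0,1/10)$ there is $\kappa>0$, independent of $M$, such that if $\operatorname{len}\Gamma\le(\sigma+2\kappa)M^2$, then*

$$\sum_j|H_j\cap F_j|\ge(1-4\epsilon)M^2$$

*for some disjoint regular hexagons $H_j\subset Q$ of circumradius $1-\epsilon$ and some components $F_j$ of $Q\setminus\Gamma$.*

*Proof.* **Reduction.** Regard $\Gamma$ as a plane graph, and keep only the connected component containing $\partial Q$. By a face we mean a bounded face. The boundary of each face lies in the closure of one original component, so *the vertices of each face lie in a closed unit disc*. The following operations preserve this property and connectedness, and each reduces the number of edges.

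1. Delete an edge between two different faces whose vertices together lie in a closed unit disc.
2. Delete a bridge, together with the part of the graph that it separates from $\partial Q$.
3. Erase a vertex of degree two, other than a corner of $Q$, joining its edges into one possibly bent edge.

Apply them until none is possible, obtaining $\Gamma'\subset\Gamma$. This graph has no bridges, and all vertices except the four corners have degree at least three. Every face has at least three edges. Otherwise one of its edges not on $\partial Q$ would contain all its vertices, and operation 1 would apply to that edge.

Orient the boundary walk of each face $F$ with $F$ on its left, and replace each edge by its chord. This gives a closed polygon with perimeter $L(F)$ and signed area $A(F)$. Let $\Lambda\le\operatorname{len}\Gamma$ be the total length of the chords. Inner chords occur twice, with opposite orientations, so

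$$\sum_FA(F)=M^2,\qquad\sum_FL(F)=2\Lambda-4M.$$

Call $F$ *small* if $L(F)<2$ and *large* otherwise. The polygon of a small face has diameter less than $1$. By operation 1, no two small faces share an edge. Call an edge *regular* if it lies between two large faces.

**Counting.** Let $\Gamma'$ have $V$ vertices, $E$ edges, $N_s$ small faces and $N_\ell$ large faces. From $V-E+N_s+N_\ell=1$ and $2E\ge3V-4$ we get $E\le3(N_s+N_\ell)+1$. At least $3N_s$ edges border small faces, so at most $3N_\ell+1$ edges are regular. Therefore

$$\sum_{\rm large}(\nu-6)\le2,\qquad \sum_{\rm large}L_0\le\sum_{\rm small}L+4M.$$

Summing Lemma 1 over the faces gives

$$0\le\sum_FD(F)\le\alpha(2\Lambda-4M)+M+\frac\pi{12}-M^2\le2\alpha\Lambda-M^2.\tag{6}$$

Since $1/(2\alpha)=\sigma$, the first claim follows.

**Stability.** Suppose $\operatorname{len}\Gamma\le(\sigma+2\kappa)M^2$. By (6), both $\sum D(F)$ and $\operatorname{len}\Gamma-\Lambda$ are at most $2\kappa M^2$. Let $X(F)$ be the length of the boundary walk of $F$ minus $L(F)$. Then $\sum X(F)\le4\kappa M^2$.

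Call $F$ *good* if it is large and $D(F)+X(F)\le\eta$. Choose $\eta=\eta(\epsilon)$ small. By Lemma 1, a good face has $A(F)\le(1+\epsilon)3\sqrt3/2$, and its polygon is close to a regular hexagon of circumradius $1$. Each of its edges stays close to the corresponding chord, since $X(F)\le\eta$. So its boundary walk winds once around every point of the concentric hexagon of circumradius $1-\epsilon$, and this hexagon lies in $F$.

At most $6\kappa M^2/\eta$ large faces are not good. By Lemma 1, all faces that are not good have total signed area at most $(6\pi/\eta+30)\kappa M^2$. The hexagons in the good faces are disjoint, and thus have total area at least

$$(1-3\epsilon)\big(1-(6\pi/\eta+30)\kappa\big)M^2.$$

They meet $\Gamma$ only in $\Gamma\setminus\Gamma'$, whose length is at most $2\kappa M^2$. By the relative isoperimetric inequality, each hexagon $H$ lies in a single component of $Q\setminus\Gamma$, up to an area bounded by a universal constant times $\operatorname{len}(\Gamma\cap H)$. Taking $\kappa$ small finishes the proof. ∎

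*Proof of Theorem 4.* We may assume $P<\infty$. Fix a small $u>0$. Take a finite polygonal partition $(E_i')$ with $\sum|E_i\triangle E_i'|\le u$ and $P'\le P+u/2$, such that $Z=\bigcup_i(E_i'\setminus B(z_i,1))$ has area at most $u^2/8$. By averaging, some translate of the square grid of mesh $u/2$ has length at most $4|Z|/u\le u/2$ inside $Z$.

Let $\Gamma$ consist of $\partial Q$, the interfaces of $(E_i')$, and this part of the grid. Then $\operatorname{len}\Gamma\le P+4M+u$. Each component of $Q\setminus\Gamma$ lies in one $E_i'$, and cannot cross the grid outside $B(z_i,1)$. It therefore lies in $B(z_i,1+u)$ or in a single grid square.

Shrink the picture by the factor $1+u$ and apply Lemma 2. Letting $u\to0$ gives the inequality. For (4), scale back, and shrink each hexagon about its center to circumradius $1-\epsilon$. The area lost in this step and in passing from $E_i'$ to $E_i$ is $O(uM^2)$, which is less than $\epsilon M^2$ for small $u$. ∎

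### 3.2. From the Sample to Planar Partitions

For a bounded open convex set $\Omega$ and $A\subset\Omega$, let

$$N_s(A)=\int_A\int_{\Omega\setminus A}K_s(x-y)\,dy\,dx.$$

**Lemma 3.** *If $|\Omega\setminus A|\ge b>0$ and $s\le\operatorname{diam}\Omega$, then $N_s(A)\ge c(\Omega,b)\min\{|A|,s|A|^{1/2}\}$.*

*Proof.* Let $\omega(z)$ be the area of the set of $x$ such that $x,x+z\in\Omega$ and exactly one of them lies in $A$. Convexity gives $\omega(jz)\le j\omega(z)$ for positive integers $j$. For $r\ge s$, taking $j=\lceil r/s\rceil$ yields

$$\int_{\|z\|\le r}\omega\le j^3\int_{\|z\|\le s}\omega\le Cr^3s^{-1}N_s(A).$$

Choose $r=\min\{\operatorname{diam}\Omega,\max\{s,C_1|A|^{1/2}\}\}$ with $C_1=C_1(\Omega)$ large. Every disc of radius $r$ centered in $A$ then contains area at least $cr^2$ of $\Omega\setminus A$. So the left side is at least $cr^2|A|$, and the claim follows. ∎

For a finite marked partition $(A_i)$ of $\Omega=Q$, define $P_s=\frac{\sqrt{2\pi}}{2s}\sum_iN_s(A_i)$.

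**Lemma 4.** *Fix $Q$ and let $s_k\to0$. Let $(A_i^k)$ be finite marked partitions with marks in the closed square and with $P_{s_k}$ bounded. After ordering the sets by decreasing area, a subsequence converges, set by set in $L^1$, to a marked partition. Along it, $P\le\liminf P_{s_k}$ and $U\le\liminf U_k$.*

*Proof.* We use the following case of [7, Theorem 4.1]. If $s_k^{-1}N_{s_k}(A^k)$ is bounded, then a subsequence of $A^k$ converges in $L^1$ to a set $E$, and along it

$$\operatorname{Per}(E;Q)\le\liminf\sqrt{2\pi}\,s_k^{-1}N_{s_k}(A^k).$$

A diagonal argument gives disjoint limits $E_i$ and limiting marks. Fatou's lemma gives both inequalities. It remains to see that the $E_i$ fill $Q$. For $i>I\ge2$ we have $|A_i^k|\le M^2/I$, so Lemma 3 yields

$$\sum_{i>I}|A_i^k|\le C_M\,(s_k+I^{-1/2})\,P_{s_k}.$$

Let $k\to\infty$ and then $I\to\infty$. ∎

We now turn to the sample. By [16] (see also [7, Theorem 2.5]), almost surely there are maps $T:\mathcal X\to\{\mathbf x_1,\dots,\mathbf x_n\}$ that send $\mu$ to the empirical measure and satisfy $\|T-\mathrm{Id}\|_\infty=O(n^{-1/2}\log^{3/4}n)$. For large $n$ this is at most $\delta=n^{-1/2}\log n$, and $\delta/h$ is polynomially small. All remaining arguments are deterministic on this event.

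If $\|z-z'\|\le2\delta$, then $\|z'\|^2\le(1+\delta/h)\|z\|^2+o(h^2)$, and the same holds with $z,z'$ exchanged. Hence, with $h^\pm=h(1+\delta/h)^{\pm1/2}$,

$$(1-o(1))K_{h^-}(z)\le K_h(z')\le(1+o(1))K_{h^+}(z).$$

Apply this to $\hat f(x)=\int K_h(x-Ty)f(y)\,dy$. By (A), we get $c\le\hat f\le f+o(1)$ on $\mathcal X$, and $\hat f=f+o(1)$ at distance at least $R/2$ from $\partial\mathcal X$. Therefore the weight $w(x,y)=G(Tx,Ty)f(x)f(y)$ satisfies

$$(1-o(1))\sqrt{f(x)f(y)}\,K_{h^-}(x-y)\le w(x,y)\le CK_{h^+}(x-y).\tag{7}$$

If $x$ and $y$ are at distance at least $R$ from $\partial\mathcal X$, the constant $C$ can be replaced by $(1+o(1))\sqrt{f(x)f(y)}$.

At distance $rR$ we have $G_{lm}\asymp h^{2(r^2-1)}$. With $R^\pm=(1\pm(\log n)^{-1/2})R$, this gives

$$\begin{aligned}S_{lm}&\le\exp\big(-e^{c\sqrt{\log n}}\big)&&\text{if }\|\mathbf x_l-\mathbf x_m\|\le R^-+3\delta,\\ S_{lm}&\ge1-o(1)&&\text{if }\|\mathbf x_l-\mathbf x_m\|\ge R^+-\delta.\end{aligned}\tag{8}$$

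Given a configuration with clusters $\mathcal C_i$, let $A_i$ be the preimage of $\mathcal C_i$ under $T$, and let $z_i$ be its exemplar. Then

$$\mu(A_i)=\frac{\#\mathcal C_i}n,\qquad \Psi_1=n^2\sum_i\int_{A_i}\int_{\mathcal X\setminus A_i}w.$$

Fix $M$, and consider those squares $Q$ of a grid of mesh $MR^+$ that lie in $\mathcal X$. Shrinking $Q$ by the factor $R^+$ gives a marked partition of a square of side $M$. Let $U_Q$ be its uncovered area, and let $P_Q$ be its value of $P_s$ for $s=h^-/R^+\to0$. Put $p_Q=|Q|\inf_Qf$, so that $\sum_Qp_Q\to1$.

**Lemma 5.** *Uniformly in $\lambda$ and $\mathbf e$,*

$$\frac\Psi n\ge(1-o(1))\sum_Qp_Q\,\frac{U_Q+\tau P_Q}{M^2}.\tag{9}$$

*A cluster $\mathcal C$ with $vnR^2$ points satisfies*

$$\sum_{l\in\mathcal C}(1-S_{l,e_l})\le CnR^2\min\{v,1\},\tag{10}$$

*and, if it has at most $n/2$ points,*

$$\lambda\sum_{l\in\mathcal C,\,m\notin\mathcal C}G_{lm}\ge c\tau nR^2\min\{v,\sqrt v\}.\tag{11}$$

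*Proof.* For (9), keep in $\Psi_0$ only the uncovered points, and in $\Psi_1$ only the pairs in a common square. Then apply (7), (8) and (2).

For (10), at most $CnR^2$ sample points lie within $2R$ of the exemplar. Every other point has $1-S\le G\le Ch^6$. Also, each term is at most $1$.

For (11), Lemma 3 and (7) bound the sum from below by $cn^2\min\{vR^2,hR\sqrt v\}$. Multiply by $\lambda\asymp\tau R/(nh)$ and use $R\ge h$. ∎

Let $\varphi_M(t)=M^{-2}\inf(U+tP)$, where the infimum runs over marked partitions of a square of side $M$.

**Lemma 6.** *(a) There is a consistent configuration with $\Psi_0\le n\exp(-e^{c\sqrt{\log n}})$ and $\lambda\Psi_1\le(\sigma+o(1))n\tau$, uniformly in $\lambda$.*

*(b) If $\tau\to t<\infty$, then $\limsup\,\min\Psi/n\le\varphi_M(t)+2t/M$ for every $M$.*

*Proof.* Take a doubly periodic polygonal partition of the plane with interface length $\ell$ per unit area, and scale it by $R^-$. We allow $O(1/R)$ additional segments of length $O(R)$. Label the sample points by their cells. We claim that

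$$\lambda\Psi_1\le(\ell+o(1))n\tau.\tag{12}$$

The points $x$ and $Tx$ lie in the same cell except on a set of area $O(\delta/R)$. By (7), this set contributes $o(h/R)$ to $\Psi_1/n^2$, and so do the pairs at distance greater than $R$.

For any other pair in different cells, the segment between them meets an interface. For an interface segment $I$ with unit normal $\mathbf n$, the set of $x$ for which $[x,x+z]$ meets $I$ has area $\operatorname{len}(I)\,|z\cdot\mathbf n|$. Moreover, $\int K_{h^+}(z)|z\cdot\mathbf n|\,dz=\sqrt{2/\pi}\,h^+$. The interfaces within $2R$ of $\partial\mathcal X$ have total length $O(1)$. Using the sharp form of (7) on the others,

$$\frac{\Psi_1}{n^2}\le(1+o(1))\sqrt{\frac2\pi}\,h\int_{\rm interfaces}f+o(h/R).$$

By periodicity the integral is $(\ell+o(1))/R$, which proves (12).

Note also that every disc of radius $2\delta$ centered in $\overline{\mathcal X}$ contains at least $cn\delta^2\to\infty$ sample points.

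(a) Use the honeycomb of circumradius $1$, for which $\ell=\sigma$. Each scaled hexagon inside $\mathcal X$ takes an exemplar within $2\delta$ of its center. Cut each hexagon that meets $\partial\mathcal X$ into six equilateral triangles. Each triangle that contains sample points takes one of them as its exemplar. Now (8) and (12) apply.

(b) Repeat periodically a nearly optimal finite polygonal partition with marks in the closed square, giving each copy its own labels. Then $\ell=(P+2M)/M^2$. Keep the squares inside $\mathcal X$, and put the remaining $o(n)$ points in one cluster.

For the $O(R^{-2})$ marks, choose distinct sample points within $2\delta$ of them. Move these points into the corresponding clusters as exemplars. Each move changes $\lambda\Psi_1$ by at most $C\lambda n=O(\sqrt{\log n})$, so the total change is $o(n)$. The extra cluster takes any of its remaining points as exemplar. By (8) and periodicity, $\Psi_0/n\le U/M^2+o(1)$. Together with (12), this proves (b). ∎

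### 3.3. Proofs of the Main Results

*Proof of Theorem 1.* Since $\tau$ is at least a fixed power of $1/n$, Lemma 6(a) gives $\min\Psi\le(\sigma+o(1))n\tau$.

Put $Y_Q=(U_Q/\tau+P_Q)/M^2$. If $Y_Q$ is bounded along a sequence of squares and configurations, then $U_Q\to0$, and Lemma 4 produces a limit with $U=0$. So Theorem 4 gives, uniformly,

$$Y_Q\ge\sigma-4/M-o(1).\tag{13}$$

By (9), and since $M$ is arbitrary, $\min\Psi=(\sigma+o(1))n\tau$.

Now take near-minimizers. Fix a small $\epsilon$, take $\kappa$ from Theorem 4, and set $M=16/(\epsilon\kappa)$. By (9), $\sum p_QY_Q\le\sigma+o(1)$. Together with (13), this shows that the squares with $Y_Q>\sigma+\kappa/2$ have total weight $\sum p_Q$ at most $\epsilon$ for large $n$.

For large $n$, every other square satisfies (4) after rescaling, with $A_i$ in place of $E_i$. Otherwise, Lemma 4 would turn a sequence of counterexamples into a limit with $U=0$ and $P+4M\le(\sigma+\kappa)M^2$. This limit satisfies (4). That inequality is strict and involves finitely many sets, so it would also hold along the sequence.

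Let $B_i=B(z_i,R^+)$. Since $\Psi=o(n)$, (8) gives $\sum_i|A_i\setminus B_i|\to0$. Collecting the hexagons from all these squares, we obtain disjoint regular hexagons of circumradius $(1-\epsilon)R^+$ with

$$\sum_j|H_j\cap A_{i(j)}\cap B_{i(j)}|\ge|\mathcal X|-C\epsilon.$$

Discard each $H_j$ that has more than a fraction $\sqrt\epsilon$ of its area outside $A_{i(j)}\cap B_{i(j)}$. The discarded area is at most $C\sqrt\epsilon$.

Two regular hexagons of circumradius $1$ have total area $3\sqrt3>\pi$. Hence, for small $\epsilon$, the remaining indices $i(j)$ are distinct. The sets $A_{i(j)}$ are then disjoint, and

$$\sum_j|A_{i(j)}\triangle H_j|\le C\sqrt\epsilon.$$

Also $\sum_j|H_j\triangle T^{-1}H_j|=O(\delta/R)$. So the count in (3) is at most $Cn\sqrt\epsilon+o(n)$.

The only closed unit disc that contains a regular hexagon of circumradius $1$ is its circumscribed disc. By compactness, the distance from $z_{i(j)}$ to the center of $H_j$, divided by $R$, tends to $0$ uniformly as $\epsilon\to0$. Letting $\epsilon\to0$ slowly with $n$ completes the proof. ∎

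*Proof of Theorem 2.* Lemma 4, (9) and Lemma 6(b) give, for every $M$,

$$\varphi_M(t)\le\liminf\frac{\min\Psi}n\le\limsup\frac{\min\Psi}n\le\varphi_M(t)+\frac{2t}M.$$

So $\min\Psi/n$ converges to $\varphi(t)=\lim_{M\to\infty}\varphi_M(t)$. This function is nondecreasing and at most $1$. Define $\tau_c=\inf\{t:\varphi(t)=1\}$.

For a lower bound on $\tau_c$, take the honeycomb with inradius $\cos(\pi/12)$, marked at the centers. Each cell has covered area $(3+\pi)/2$ and accounts for interface length $2\sqrt3\cos(\pi/12)$. Hence

$$\tau_c\ge\frac{3+\pi}{4\sqrt3\cos(\pi/12)}>0.917.$$

For an upper bound we use [10, Theorem 1-B]. For disjoint sets $E_i$ with rectifiable boundaries in a compact region, it states that the union of their boundaries has length at least $12^{1/4}\sum\min\{1,|E_i|\}$. After rescaling, this gives

$$P+4M\ge\frac{12^{1/4}}{\sqrt\pi}\sum_i\min\{\pi,|E_i|\}\ge\frac{12^{1/4}}{\sqrt\pi}(M^2-U).$$

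Hence $\tau_c\le\sqrt\pi/12^{1/4}<0.953$.

Let $t<\tau_c$. A minimizer has $\sum_l(1-S_{l,e_l})\ge(1-\varphi(t)-o(1))n$. At most $1/(bR^2)$ clusters have more than $bnR^2$ points, and by (10) they contribute at most $Cn/b$ to this sum. Every other point contributes at most $1$. Thus $s_n(b)\ge1-\varphi(t)-C/b-o(1)$.

Let $t>\tau_c$, and choose $t'\in(\tau_c,t)$. Every configuration satisfies $\Psi_0+(t'/t)\lambda\Psi_1\ge(1-o(1))n$. A minimizer also satisfies $\Psi_0+\lambda\Psi_1\le n$, by comparison with a single cluster. So $\lambda\Psi_1=o(n)$. For $b\ge1$, (11) gives $\lambda\Psi_1\ge c\tau b^{-1/2}n\,s_n(b)$, and therefore $s_n(b)\to0$. ∎

*Proof of Theorem 3.* Let the clusters have $v_inR^2$ points, with the first one largest. Compare the minimizer with the configuration in which every point selects the first exemplar. By (10) and (11),

$$c\tau\sum_{i\ge2}\min\{v_i,\sqrt{v_i}\}\le C\sum_{i\ge2}\min\{v_i,1\}.\tag{14}$$

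Since $\min\{v,1\}\le\min\{v,\sqrt v\}$, this forces $k=1$ once $\tau$ exceeds a constant.

If $\tau\ge1/10$, then (14) and $\sqrt v\le1+\min\{v,\sqrt v\}$ give $\sum_{i\ge2}\sqrt{v_i}\le Ck$. Hence $\sum_{i\ge2}v_i\le Ck^2$, as claimed.

If $\tau<1/10$, Lemma 6(a) gives $\min\Psi\le n/2$ for large $n$. Then (10) forces $k\ge cR^{-2}$, so $Ck^2R^2\ge1$ and the bound holds trivially. ∎

## 4. CONCLUSION

For a positive continuous density on a convex planar domain and the bandwidths in (B), the optimal value of DEC at the threshold scale does not depend on the density. Well below that scale, down to polynomially small $\lambda$, the optimal clusters are asymptotically congruent regular hexagons. Well above it there is only one cluster. The hexagons come from a sharp inequality for planar partitions whose cells have bounded circumradius.

We have not determined the shape of the clusters when $\tau$ tends to a positive limit below $\tau_c$, or the exact value of $\tau_c$. We conjecture that regular hexagons remain optimal there, which would give $\tau_c\approx0.918$.
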